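# Undecidability and PSPACE-hardness of optimal transport between Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the Wasserstein distance $W_2$ between finite Gaussian mixtures. Computing it to a prescribed number of digits is PSPACE-complete, already in a suitable fixed dimension and with a fixed number of components. In the same setting, the optimal plan is PSPACE-hard to approximate even within a small constant. These results use positive definite but ill-conditioned covariances. If degenerate components are allowed, the exact comparison of two distances is undecidable. We also prove that, for large enough dimension and number of components, $W_2$ has no closed form in the sense of o-minimal definability. Finally, for barycenters of three mixtures in growing dimension, PSPACE-hardness holds with polynomial condition numbers and inverse polynomial accuracy.

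## 1. Introduction

A Gaussian mixture model (GMM) describes a multimodal distribution by a short list of weights, means and covariance matrices. From this list one can draw samples, evaluate the density and compute moments. The quadratic Wasserstein distance $W_2$ between two single Gaussians is also explicit. It is therefore natural to ask whether optimal transport between two mixtures can be computed from their parameters.

Delon and Desolneux [6] observed that optimal plans between mixtures are generally not mixtures. They restricted the transport problem to GMM couplings, and showed that the resulting distance $MW_2$ is the value of a small linear program, also considered in [4]. They treated barycenters in the same way. This construction has since been extended to other families [7] and sliced [14], and other surrogates have been proposed [15]. These works are motivated by the belief that $W_2$ itself has no usable formula on mixtures and is intractable. To our knowledge, neither statement has been established.

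The closest lower bounds concern other distributions. Computing a Wasserstein distance to high precision is #P-hard between the uniform measure on a cube and a two-point measure [19], and between a discrete product measure and a two-point measure [20]. In both cases the dimension grows, the plan is described by a hyperplane, and the difficulty is that of an integral. Barycenters of discrete measures are NP-hard when the number of measures grows [2], whereas three discrete measures give a linear program of polynomial size.

We show here that the transport problem between Gaussian mixtures can carry out arbitrary computations. This has three consequences.

1. **Undecidability and absence of a closed form** (Theorem 1, Corollary 1). For some fixed dimension $d$ and number of components $K$, no algorithm decides whether $W_2(\mu,\nu)=W_2(\mu,\nu')$ for mixtures with rational parameters and possibly degenerate components. Moreover, $W_2$ is not definable in any o-minimal structure, even on nondegenerate mixtures.

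2. **PSPACE-completeness** (Theorem 2, Corollary 2). Computing a prescribed number of digits of $W_2$ is PSPACE-complete. Hardness holds for some fixed $d$ and $K$, with equal weights, bounded parameters and positive definite covariances, whose eigenvalues may be exponentially small. For such mixtures, it is also PSPACE-hard to tell whether the optimal plan moves at least 99% or at most 1% of the mass between components with the same index.

3. **Hardness of barycenters at low accuracy** (Theorem 3). Let $\theta>0$ and let $d$ and $K$ grow. For three mixtures with equal weights, means in the unit ball and covariance eigenvalues in $[d^{-\theta},1]$, approximating the barycenter cost within $d^{-\theta}$ is PSPACE-hard.

In particular, even a counting oracle does not give a polynomial algorithm for the digits of $W_2$, unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$.

Several classical ideas enter the proofs: the jump in complexity for succinctly described graphs [13], the simulation of machines by piecewise affine maps [12, 8], the expressive power of a third index in transportation problems [5], and the interactive proofs of Shamir and Shen [16, 17]. The new step is to produce these mechanisms from the Euclidean cost and finitely many Gaussians.

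Section 2 gathers the background. Section 3 turns a program into a pair of mixtures. Section 4 contains the results on two mixtures and Section 5 those on barycenters. Two arguments of a classical nature are postponed to the Appendix.

## Notations

- $GMM_d(K)$ is the set of mixtures of at most $K$ Gaussians on $\mathbb R^d$, possibly degenerate.
- $T\#\mu$ is the image of $\mu$ under $T$, and $\Pi(\mu_0,\mu_1)$ is the set of couplings of $\mu_0$ and $\mu_1$.
- $\|M\|_F$ is the Frobenius norm, and $t_+=\max(t,0)$.
- A mixture is *rational* if its weights, means and covariances are rational.

## 2. Reminders: transport between mixtures and models of computation

### 2.1. Distances and barycenters

The squared distance $W_2^2(\mu_0,\mu_1)$ is the minimum of $\mathbb E\|Y_0-Y_1\|^2$ over all couplings. The optimal plan is unique if $\mu_0$ has a density. For mixtures $\mu_i=\sum_k\pi_i^k\mu_i^k$, restricting to GMM couplings gives [6, Proposition 4]
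$$MW_2^2(\mu_0,\mu_1)=\min_{w\in\Pi(\pi_0,\pi_1)}\sum_{k,l}w_{kl}\,W_2^2(\mu_0^k,\mu_1^l).\tag{1}$$

For three measures with equal weights, the barycenter and multi-marginal problems have the same value [1]:
$$mmW_2^2(\mu_0,\mu_1,\mu_2)=\min_\nu\frac13\sum_jW_2^2(\mu_j,\nu)=\min_{Y_j\sim\mu_j}\frac19\sum_{i<j}\mathbb E\|Y_i-Y_j\|^2.\tag{2}$$
If the $\mu_j$ have densities, the barycenter $\nu^*$ is unique. It is the law of $(Y_0+Y_1+Y_2)/3$ for an optimal triple, so that
$$mmW_2^2=\frac13\sum_j\int\|x\|^2d\mu_j-\int\|x\|^2d\nu^*.\tag{3}$$

### 2.2. Complexity and closed forms

Rational inputs are written in binary. PSPACE is the class of problems solvable with polynomial memory, and BPP the class of those solvable in randomized polynomial time. Hardness refers to polynomial time reductions.

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^m$, called definable. It contains the semialgebraic sets and is stable under Boolean operations, products and projections. Its subsets of $\mathbb R$ are required to have finitely many connected components. A function is definable if its graph is.

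Definable functions are stable under composition, inversion, limits in a real parameter, and minimization over finitely many real variables. There is an o-minimal structure containing $\exp$, $\log$ and the Gaussian distribution function [18]. Definability is thus a broad notion of closed form. By (1) and the formula for Gaussians, $MW_2$ is even semialgebraic.

### 2.3. Counter machines

A counter machine is a finite deterministic program acting on finitely many nonnegative integers. It can increment a counter, or try to decrement it and branch if the counter was zero. The input is placed in a counter. We use two standard facts.

- Every recursively enumerable set of integers is the halting set of a counter machine [11].
- Every language in PSPACE, with words coded as integers in binary, is decided by a counter machine whose counters stay below $2^{\mathrm{poly}(\ell)}$ on words of length $\ell$. This follows from the usual coding of a tape by two integers [10].

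In a *bounded machine*, counter $i$ ranges in $\{0,\dots,\tau_i-1\}$. An increment or decrement that would leave this range fails and changes nothing, and the program branches on success or failure. All counters start at zero, so the only input is the vector of capacities $\tau$. There are two terminal instructions, *exit* and *trap*, and all counters are reset to zero before an exit. Such a machine can copy $\tau_1$ into a sufficiently large counter by incrementing counter 1 until failure.

## 3. Gaussian mixtures associated with a program

### 3.1. Realizable costs

Let $Q$ be a set of $K$ labels and let $\Omega=Q\times\mathbb R^n$. We equip $\Omega$ with the product $\rho$ of the uniform law on $Q$ and $\mathcal N(0,I_n)$. Define
$$\phi(q,z)=e_q\otimes(1,z)\in\mathbb R^{D},\qquad D=K(n+1).$$
Then $\int\phi\phi^td\rho=I_D/K$. For every $d\times D$ matrix $A$, the measure $(A\phi)\#\rho$ is a mixture of $K$ Gaussians with equal weights.

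**Definition 1.** A cost $c$ on $\Omega\times\Omega$ is *realizable* if
$$c(\omega,\omega')=u(\omega)+v(\omega')-\phi(\omega)^tM\phi(\omega')$$
for some $u,v\in L^1(\rho)$ and some matrix $M$.

The last term can be any function that is separately affine in $z$ and $z'$ for each pair of labels. No compatibility between different pairs is required.

**Proposition 1.**

(i) *Let $c$ be realizable. Set $x_0=(\phi,0)$, $x_1=(M\phi,\phi)$ and $\mu_j=x_j\#\rho\in GMM_{2D}(K)$. For every coupling $(\omega_0,\omega_1)$ of $\rho$ with itself,*
$$\mathbb E\|x_0(\omega_0)-x_1(\omega_1)\|^2=\kappa+2\,\mathbb E\,c(\omega_0,\omega_1),\tag{4}$$
*where $\kappa=2(n+1)+\|M\|_F^2/K-2\int(u+v)\,d\rho$. Consequently*
$$W_2^2(\mu_0,\mu_1)=\kappa+2\mathcal E,\qquad \mathcal E:=\min_{\Pi(\rho,\rho)}\mathbb E\,c .$$

(ii) *Let $c_{01},c_{02},c_{12}$ be realizable, with data $(u_{ij},v_{ij},M_{ij})$. Set*
$$x_0=(\phi,0,0),\quad x_1=(M_{01}\phi,\phi,0),\quad x_2=\big(M_{02}\phi,\ (M_{12}-M_{01}^tM_{02})\phi,\ \phi\big)$$
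*and $\mu_j=x_j\#\rho\in GMM_{3D}(K)$. Then*
$$mmW_2^2(\mu_0,\mu_1,\mu_2)=\kappa'+\frac29\min_{\omega_j\sim\rho}\mathbb E\sum_{i<j}c_{ij}(\omega_i,\omega_j),$$
*where $\kappa'=\frac29\int\big(\sum_j\|x_j\|^2-\sum_{i<j}(u_{ij}+v_{ij})\big)d\rho$.*

*Proof.* In both cases $\langle x_i(\omega),x_j(\omega')\rangle=\phi(\omega)^tM_{ij}\phi(\omega')$ for $i<j$, with $M_{01}=M$ in (i). The identities follow by expanding the squares. Each $x_j$ is injective with a Borel inverse on its range, so every coupling of the $\mu_j$ comes from a coupling of copies of $\rho$. In particular, the minima are attained. ∎

### 3.2. Orthogonal programs

We now regard the label as a line of a program, and the Gaussian vector $z$ as its memory.

**Definition 2.** An *orthogonal program* on $\mathbb R^n$ is a finite set $Q$ of labels of the following kinds, which define a map $F:\Omega\to\Omega$.

- A *rotation* $q$ has an orthogonal matrix $O_q$ and a successor $q'\neq q$. We set $F(q,z)=(q',O_qz)$.
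- A *test* $q$ has a unit vector $a_q$ and two labels $q^+,q^-$ of its own, called its *branches*. We set $F(q,z)=(q^\pm,z)$ according to the sign of $\langle a_q,z\rangle$.
- A branch has a successor, different from its own test. The map $F$ moves to this successor and leaves $z$ unchanged.
- A *trap* $q$ satisfies $F(q,z)=(q,z)$.

A successor is never a branch. One rotation $s$, with $O_s=I_n$, is the *start*.

We discard the hyperplanes $\{\langle a_q,Oz\rangle=0\}$, for $O$ in the group generated by the $O_q$. They form an invariant null set, outside which no test meets a tie.

The following moves are called *legal*:

- the forward move $\omega\to F\omega$;
- the idle move $\omega\to\omega$, unless the label is the start or a test;
- the backward move $(q^\pm,z)\to(q,z)$ from a branch to its test.

A pair of labels $(p,q)$ that occurs in a legal move is an *arc*. For an arc, set $O_{pq}=O_p$ if $p$ is a rotation with successor $q$, and $O_{pq}=I_n$ otherwise. For a test $p$, set
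$$h_p(z)=\langle a_p,z\rangle_+,\qquad g_{pp^\pm}(z)=(\mp\langle a_p,z\rangle)_+ .$$
All other $h_p$ and $g_{pq}$ are zero. The *cost of the program* is
$$c\big((p,z),(q,z')\big)=\begin{cases}\frac12\|O_{pq}z-z'\|^2+g_{pq}(z)&\text{if $(p,q)$ is an arc,}\\[2pt] 1+\frac12\|z\|^2+\frac12\|z'\|^2+h_p(z)&\text{otherwise.}\end{cases}\tag{5}$$
It is nonnegative and vanishes exactly on legal moves.

This cost is realizable with $u=\frac12\|z\|^2+h_p(z)$ and $v=\frac12\|z'\|^2$. Indeed, $u+v-c$ equals $-1$ off the arcs. On an arc it equals $\langle O_{pq}z,z'\rangle$, plus $\langle a_p,z\rangle$ when $p$ is a test and $q=p^+$.

Proposition 1 therefore associates two mixtures with the program. If there are $N_a$ arcs and $N_t$ tests, then
$$\|M\|_F^2=nN_a+N_t+K^2-N_a,\qquad \int(u+v)\,d\rho=n+\frac{N_t}{K\sqrt{2\pi}} .$$
Hence $\kappa$ is explicit and does not depend on the matrices $O_q$ or the vectors $a_q$.

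**Proposition 2.**

(i) *If $(s,z)$ is $F$-periodic for almost every $z$, then $\mathcal E=0$.*

(ii) *Let $B$ be the set of $z$ such that the orbit of $(s,z)$ reaches a trap before returning to the label $s$. If $B$ has positive measure, then $\mathcal E>0$.*

*Proof.* (i) Let $\mathcal A$ be the union of the periodic orbits through the label $s$. The map $F$ is a bijection of $\mathcal A$. It acts orthogonally on each of finitely many pieces, so it preserves $\rho|_{\mathcal A}$.

If $q$ is a test, then $(q,z)$ is the only preimage of $F(q,z)$. These two points are therefore both in $\mathcal A$ or both outside it. Define $\sigma=F$ on $\mathcal A$. Outside $\mathcal A$, let $\sigma$ exchange each such pair and fix all other points. Then $\sigma$ preserves $\rho$, and $\omega\to\sigma\omega$ is legal for almost every $\omega$. This coupling has zero cost.

(ii) Let $\mathcal A=\bigcup_{t\ge0}F^t(\{s\}\times B)$. Every point of $\mathcal A$ with a branch label is preceded in $\mathcal A$ by its test. Hence every legal move from $\mathcal A$ ends in $\mathcal A\setminus(\{s\}\times B)$. A coupling of zero cost would give
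$$\rho(\mathcal A)\le\rho(\mathcal A)-\rho(\{s\}\times B),$$
which is false. Since the minimum is attained, $\mathcal E>0$. ∎

### 3.3. Counters made of Gaussian vectors

A *register* is a Euclidean space with an orthogonal map $R$ and a nonempty wedge $Z=\{\langle a,z\rangle>0,\ \langle a',z\rangle>0\}$. For $z\in Z$, its *capacity* is
$$\tau(z)=\min\{t\ge1:\ R^tz\in Z\}.$$
It is finite almost everywhere, by Poincaré recurrence for the Gaussian measure.

**Lemma 1.** *Given a bounded machine and a register $(R_i,Z_i)$ for each counter, there is an orthogonal program on the product of the registers with the following properties, where $Z=\prod_iZ_i$.*

- *If $z\notin Z$, then $(s,z)$ is periodic.*
- *If $z\in Z$, the orbit of $(s,z)$ simulates the machine with capacities $\tau_i(z_i)$. It is periodic if the machine exits. It reaches a trap before returning to $s$ if the machine traps.*

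*The labels and arcs depend only on the machine.*

*Proof.* Membership in $Z_i$ is decided by two tests. The program first checks whether $z\in Z$, and returns to $s$ if not.

Otherwise the value $j$ of counter $i$ is represented by $R_i^jz_i$. For $0\le j<\tau_i(z_i)$, this vector lies in $Z_i$ exactly when $j=0$. A decrement fails if the current vector is in $Z_i$, and applies $R_i^{-1}$ otherwise. An increment applies $R_i$. If the result is in $Z_i$, it applies $R_i^{-1}$ and fails.

The exit leads to $s$. All counters are then zero, so $z$ has been restored. Identity rotations are inserted where Definition 2 requires distinct labels. ∎

We need two kinds of register.

*Sector registers.* For $0<\beta<\pi$, let $R$ be the rotation of angle $\beta$ in $\mathbb R^2$. Let $Z=\{0<\arg z<\beta\}$, which corresponds to $a=(0,1)$ and $a'=(\sin\beta,-\cos\beta)$. Almost everywhere, the capacity is $\lceil(2\pi-\arg z)/\beta\rceil$. Its values are $\lfloor2\pi/\beta\rfloor$ and $\lceil2\pi/\beta\rceil$, each taken on a set of positive measure.

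*Unbounded registers.* On $\mathbb C^2$, let $R$ be multiplication by $\lambda=(3+4i)/5$, and let $Z=\{(\zeta,\zeta'):\operatorname{Im}\zeta>0>\operatorname{Im}\zeta'\}$. Since $\lambda$ is not a root of unity, $\operatorname{Im}\lambda^t\ne0$ for all $t\geq1$. Given $N$, all points of $Z$ close enough to $(1,1)$ therefore have capacity larger than $N$. They form a set of positive measure.

## 4. The distance $W_2$ between Gaussian Mixture Models

### 4.1. Undecidability and absence of a closed form

**Theorem 1.** *Let $S\subset\mathbb N$ be recursively enumerable. There are integers $d,K$, a constant $\kappa$, a rational mixture $\mu\in GMM_d(K)$ and mixtures $\nu_\beta\in GMM_d(K)$, $0<\beta<\pi$, such that*
$$W_2^2(\mu,\nu_\beta)\ge\kappa,\quad\text{with equality if and only if}\quad\operatorname{dist}(2\pi/\beta,S)\ge1 .$$
*All weights equal $1/K$ and the components are degenerate. The means and covariances of $\nu_\beta$ are polynomials in $(\cos\beta,\sin\beta)$ with rational coefficients.*

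*Proof.* Consider the following bounded machine. It copies $\tau_1$ and runs, on this input, a counter machine whose halting set is $S$. At each simulated step it also increments a clock counter. If the simulated machine halts, it traps. If an increment of any counter other than the first fails, it resets all counters and exits.

When $\tau_1\notin S$, the machine exits for all finite capacities, because of the clock. When $\tau_1\in S$, it traps as soon as the other capacities are large enough.

Apply Lemma 1 with a sector register of angle $\beta$ for the first counter and unbounded registers for the others. Let $\mu,\nu_\beta$ be the two associated mixtures. Neither $\mu$ nor $\kappa$ depends on $\beta$, and the entries of $M$ have the required polynomial form.

If $\operatorname{dist}(2\pi/\beta,S)\ge1$, neither possible value of $\tau_1$ belongs to $S$, and Proposition 2(i) gives $\mathcal E=0$. Otherwise $\tau_1\in S$ with positive probability. The registers are independent, so the machine traps with positive probability, and Proposition 2(ii) gives $\mathcal E>0$. ∎

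**Corollary 1.** *For all sufficiently large $d$ and $K$, the following hold.*

(i) *No algorithm decides, given rational and possibly degenerate $\mu,\nu,\nu'\in GMM_d(K)$, whether $W_2(\mu,\nu)=W_2(\mu,\nu')$.*

(ii) *As a function of the parameters of two mixtures in $GMM_d(K)$, $W_2$ is not definable in any o-minimal structure. Neither is its restriction to mixtures with positive definite covariances.*

*Proof.* Let $U\subset\{2,3,\dots\}$ be recursively enumerable and undecidable, and apply Theorem 1 to $S=3U$. Larger values of $d$ and $K$ follow by inclusion.

(i) Given $j\ge2$, we can compute a rational point $(\cos\beta,\sin\beta)$ with $|2\pi/\beta-3j|<1$. Then $j\in U$ if and only if $W_2^2(\mu,\nu_\beta)>\kappa$. Moreover $\kappa=W_2^2(\mu,\nu_{\pi/2})$, since $\operatorname{dist}(4,S)\geq1$.

(ii) Equality holds in Theorem 1 when $2\pi/\beta=3j+3/2$, and fails when $2\pi/\beta=3j$ with $j\in U$. As $U$ is infinite, the set $\{\cos\beta:W_2^2(\mu,\nu_\beta)=\kappa\}$ has infinitely many components. It would be definable if $W_2$ were.

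Finally, $W_2$ is recovered from its nondegenerate restriction by adding $\varepsilon I_d$ to all covariances and letting $\varepsilon\to0$. This operation preserves definability. ∎

### 4.2. Comparison with $MW_2$

Comparisons of $MW_2$ between rational mixtures are decidable, by (1) and Tarski's theorem. In fact, $MW_2(\mu,\nu_\beta)$ is constant along the curve of Theorem 1. The second moments of the components do not depend on $\beta$, and the largest value of $\mathbb E\langle Y_0,Y_1\rangle$ between components $p$ and $q$ is $n$ on an arc and $-1$ elsewhere. The computation is thus carried entirely by the way optimal plans cut the components, which GMM couplings cannot do.

### 4.3. Complexity of the distance and of the optimal plan

For nondegenerate mixtures, let $\gamma$ be the optimal plan for $W_2$, and let $p_i^k(x)$ be the posterior probability of component $k$ of $\mu_i$ at $x$. The matrix
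$$w_{kl}=\int p_0^k(x)\,p_1^l(y)\,d\gamma(x,y)\tag{6}$$
records the mass sent from component $k$ to component $l$. It is the counterpart for $W_2$ of the minimizer in (1).

**Theorem 2.**

(i) *Given two rational mixtures of any dimension and size, and rationals $b_0<b_1$, one can distinguish $W_2^2\le b_0$ from $W_2^2\ge b_1$ in polynomial space.*

*Moreover, there are constants $d,K,C$ with the following properties. Let $\mathcal G$ be the class of rational mixtures in $GMM_d(K)$ with equal weights, positive definite covariances and all parameters bounded by $C$.*

(ii) *The problem in (i) is PSPACE-hard on $\mathcal G$.*

(iii) *It is PSPACE-hard on $\mathcal G$ to distinguish $\operatorname{tr}w\ge0.99$ from $\operatorname{tr}w\le0.01$.*

Part (i) is proved in the Appendix. For the other two parts we describe a program and establish two lemmas. The idea behind (iii) is that an exponentially small amount of mass, pushed along an exponentially long cycle, displaces almost all the mass.

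**The program.** Fix a PSPACE-complete language, and code its words in binary by even integers $\tau_1\ge4$. Give the other counters a capacity $2^{\mathrm{poly}(\log\tau_1)}$ large enough to decide the language. Let $P=\prod_i\tau_i$, so that $\log P$ is polynomial in the length of the word.

The bounded machine copies $\tau_1$, decides the word, and resets its counters. If the word is rejected, it exits. If the word is accepted, it enumerates all $P$ values of its counters as follows. From a *marked* instruction, it tries to increment counter 1. On failure it resets that counter and tries the next one, and so on. After a success it returns to the marked instruction, and after a failure of the last counter it exits.

Apply Lemma 1 with sector registers of angles $2\pi/\tau_i$. Implement the marked instruction as a chain of identity rotations, called marked labels, long enough to make up 99.5% of $Q$. We call the result the *sweeping program*. The *trapping program* is obtained by turning the first marked label into a trap. Both have fixed $n$ and $K$.

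**The finite picture.** Cut the $i$-th plane into the $\tau_i$ sectors $R_i^jZ_i$. Their products are $P$ cells of equal Gaussian measure. Since each $\tau_i$ is even, these cells are the chambers of a family of at most $P$ hyperplanes through the origin. This family contains the hyperplanes of the tests and is invariant under the $O_q$.

Hence $F$ and the legal moves descend to the set $\bar\Omega$ of the $KP$ pairs (label, cell). Write $\bar\omega$ for the class of $\omega$, and set $v_*=(s,Z)$. A permutation $\sigma$ of $\bar\Omega$ is *legal* if every move $v\to\sigma v$ is legal.

**Lemma 2.** *For the sweeping program, a legal permutation changes the label of every marked point if the word is accepted, and fixes every marked point if the word is rejected. For the trapping program and an accepted word, there is no legal permutation.*

*Proof.* Let $\sigma$ be legal. Suppose that $v_0$ has a rotation label and that $\sigma v_0=Fv_0$. Set $v_t=F^tv_0$. We show by induction that $v_t$ is not at a trap and that $\sigma v_t=v_{t+1}$.

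Assume this for all indices smaller than $t$, where $t\geq1$. Then $v_t=\sigma v_{t-1}$ and $v_{t-1}\ne v_t$, so $\sigma v_t\neq v_t$. This excludes the idle move, and hence a trap. If $v_t$ is at a branch, then $v_{t-1}$ is at its test, $t\ge2$, and $v_{t-1}=\sigma v_{t-2}$. Moreover $v_{t-2}\ne v_t$, since the successor of a branch is not its own test. This excludes the backward move and completes the induction.

The induction applies to $v_*$, where only the forward move is legal. If the word is accepted, the orbit of $v_*$ contains every marked point in the sweeping program, and reaches the trap in the trapping program. This proves both claims on accepted words.

Suppose now that the word is rejected and that $\sigma$ moves a marked point $v$ of the sweeping program. Then $\sigma=F$ on the orbit of $v$, which finishes the enumeration and reaches $v_*$. The orbits of a permutation are cycles, so $v$ lies on the orbit of $v_*$. But this orbit contains no marked point, a contradiction. ∎

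**Lemma 3.** *Set $r=1/(400KP^2)$ and $\Delta=r^2/(800KP)$. For either program, let $(\omega_0,\omega_1)$ be a coupling with $\mathbb E\,c\le\Delta$. Then the matrix*
$$\big(KP\cdot\mathbb P(\bar\omega_0=v,\ \bar\omega_1=v')\big)_{v,v'}$$
*is a convex combination of permutation matrices in which legal permutations have total weight at least $0.995$.*

*Proof.* Write $\omega_0=(p,z)$ and $\omega_1=(q,z')$. Suppose that $z$ is at distance at least $r$ from all the hyperplanes and that $c<r^2/2$. By (5), $(p,q)$ is an arc and $z'$ lies in the cell of $O_{pq}z$. Also $g_{pq}(z)=0$, since it would otherwise be at least $r$. Thus $\bar\omega_0\to\bar\omega_1$ is legal.

A standard Gaussian vector lies within distance $r$ of a given hyperplane with probability at most $r$. By Markov's inequality, the illegal entries of the matrix therefore sum to at most
$$KP\,\big(Pr+2\Delta/r^2\big)=1/200 .$$
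The matrix is doubly stochastic, so Birkhoff's theorem writes it as a convex combination of permutation matrices. Each illegal permutation contributes at least its weight to the sum above. ∎

*Proof of Theorem 2(ii) and (iii).* We first make the mixtures rational and nondegenerate. Write $x_j=A_j\phi$. For a rational $\varepsilon\in(0,1)$, choose rational matrices $\tilde A_j$ with $\|\tilde A_j-A_j\|_F\le\varepsilon$. Let $\tilde\mu_j$ be the law of
$$Y_j=\tilde A_j\phi(\omega_j)+\varepsilon\xi_j,$$
where $\omega_j\sim\rho$ and $\xi_j\sim\mathcal N(0,I_d)$ are independent. Then $\tilde\mu_j\in\mathcal G$ for a fixed $C$, and $\|Y_j-x_j(\omega_j)\|_{L^2}\le\delta:=\varepsilon\sqrt{d+1}$. All second moments are bounded by a constant, so
$$W_2^2(\tilde\mu_0,\tilde\mu_1)=\kappa+2\mathcal E+O(\varepsilon).\tag{7}$$
Take $\varepsilon$ to be a sufficiently small constant multiple of $\Delta$. Then $\log(1/\varepsilon)$ is polynomial in the length of the word. The matrices $\tilde A_j$, and $\kappa$ to accuracy $\varepsilon$, are computable in polynomial time.

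For (ii), use the trapping program. A rejected word gives $\mathcal E=0$ by Proposition 2(i). An accepted word gives $\mathcal E>\Delta$ by Lemmas 2 and 3. By (7), rationals $b_0$ and $b_1$ close to $\kappa+\Delta/2$ and $\kappa+\Delta$ separate the two cases.

For (iii), use the sweeping program, for which $\mathcal E=0$ always. Let $(Y_0,Y_1)$ be the optimal coupling of $\tilde\mu_0$ and $\tilde\mu_1$. Given this pair, draw each $\omega_j$ independently from its conditional law given $Y_j$. The labels of $(\omega_0,\omega_1)$ then have the joint law $w$ of (6). Moreover,
$$\|x_0(\omega_0)-x_1(\omega_1)\|_{L^2}\le W_2(\tilde\mu_0,\tilde\mu_1)+2\delta\le W_2(\mu_0,\mu_1)+4\delta .$$
By (4), $\mathbb E\,c=O(\varepsilon)\le\Delta$. Lemmas 2 and 3 now give $\operatorname{tr}w\le0.005+0.005$ for an accepted word, and $\operatorname{tr}w\ge0.995^2>0.99$ for a rejected word. ∎

**Corollary 2.** *There is a constant $c_0>0$ with the following property. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial time algorithm can, for every pair in $\mathcal G$, output a sample whose law is within $W_2$ distance $c_0$ of the optimal plan.*

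*Proof.* For each label $q$, one coordinate of $x_0$ and one coordinate of $x_1$ equal the indicator of $q$. Clip these two coordinates to $[0,1]$, multiply them, and sum over $q$. This defines a fixed bounded Lipschitz function on $\mathbb R^{2d}$.

On the instances above, its integral against the optimal plan is $\operatorname{tr}w+O(\varepsilon)$. If $c_0$ is small enough, a constant number of samples therefore decides the word with probability at least $2/3$. ∎

## 5. Multi-marginal formulation and barycenters

Theorem 2 relies on exponentially small quantities. With three marginals they are no longer needed.

**Theorem 3.** *Fix $\theta>0$. Consider triples of rational mixtures in $GMM_d(K)$, where $K\le d$ are part of the input, with equal weights, means in the unit ball and covariance eigenvalues in $[d^{-\theta},1]$.*

(i) *It is PSPACE-hard to approximate $mmW_2^2$ within $d^{-\theta}$.*

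(ii) *Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial time algorithm can, for every such triple, output a sample whose law is within $W_2$ distance $d^{-\theta}$ of the barycenter.*

By comparison, the $MW_2$ barycenter is obtained from Gaussian barycenters and a linear program with $K^3$ variables [6]. In the proof, the coupling plays the prover of an interactive proof, and the signs of $z$ are the coins. The third marginal prevents the prover from using a coin before it is revealed.

### 5.1. Verifiers

A *verifier* is an orthogonal program in which all matrices are the identity, all tests read the sign of a coordinate, and two more kinds of label are allowed. A *choice* has two successors, and a *coin* has one. Neither changes $z$. From these labels, it is legal to stay idle or to move to a successor. The cost $c$ is again given by (5).

Each label $q$ carries a number $j(q)\le n$ of revealed coordinates, subject to the following conditions.

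- $j(s)=0$, and $j$ increases by one from a coin to its successor. It is unchanged along every other forward step, except those returning to $s$.
- A test $q$ reads one of the first $j(q)$ coordinates.
- Every forward path eventually reaches $s$ (acceptance) or a trap (rejection).

For a coin $q$, let $\Theta_q$ change the sign of coordinate $j(q)+1$.

Define $V:\Omega\to[0,1]$ by backward induction. Set $V=1$ at $s$ and $V=0$ at traps. Set also $V(q^\pm,z)=1$ when the sign of $\langle a_q,z\rangle$ does not match the branch; no forward move enters such a point. At a choice, $V$ is the larger of its values at the two successors. At a coin $q$ with successor $q'$,
$$V(q,z)=\tfrac12\big(V(q',z)+V(q',\Theta_qz)\big).$$
Elsewhere $V=V\circ F$.

By induction, $V(q,\cdot)$ depends only on the first $j(q)$ signs. Its constant value $V_0$ at the successor of $s$ is the best acceptance probability of a prover who sees only the revealed signs.

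The next lemma is the protocol of [16, 17], together with a count of the memory it uses. The details are in the Appendix.

**Lemma 4.** *From a quantified Boolean formula, one can construct in polynomial time a verifier with $V_0=1$ if the formula is true, and $V_0\le1/2$ if it is false.*

### 5.2. Link with the multi-marginal problem

Let $c_{01}=c$, and let $c_{02}$ be the indicator that the labels of $\omega_0$ and $\omega_2$ differ. Set
$$c_{12}\big((q,z_1),(p,z_2)\big)=\tfrac12\|\Theta_{pq}z_1-z_2\|^2,$$
where $\Theta_{pq}=\Theta_p$ if $p$ is a coin with successor $q$, and $\Theta_{pq}=I_n$ otherwise. These three costs are realizable with matrices whose entries lie in $\{-1,0,1\}$.

Their sum $\mathbf c$ vanishes exactly when $\omega_0=(p,z)\to\omega_1$ is legal and
$$\omega_2=\begin{cases}(p,\Theta_pz)&\text{if this is a forward move from a coin,}\\ \omega_0&\text{otherwise.}\end{cases}\tag{8}$$
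Let $\mathcal E_3$ be the minimum of $\mathbb E\,\mathbf c$ over triples with marginals $\rho$.

**Proposition 3.** *If $V_0=1$, then $\mathcal E_3=0$. If $V_0\le1/2$, then $\mathcal E_3\ge1/(4096\,n^2K^3)$.*

*Proof.* Suppose that $V_0=1$. At each choice, select the first successor that maximizes $V$. This extends $F$ to all labels. An average of two numbers in $[0,1]$ equals $1$ only if both do, so $V=1$ along the orbit of every $(s,z)$. All these orbits are therefore periodic.

Construct $\mathcal A$ and $\sigma$ as in Proposition 2(i). Whether $(p,z)$ belongs to $\mathcal A$ depends only on the first $j(p)$ signs. Hence the map $\sigma'$ that applies $\Theta_p$ at the points of $\mathcal A$ with a coin label $p$, and fixes all other points, is an involution preserving $\rho$. The triple $(\omega,\sigma\omega,\sigma'\omega)$ has zero cost.

Suppose now that $V_0\le1/2$, and take an optimal triple. For a coin $p$ with successor $p'$, set
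$$G(p,z)=\tfrac14\big(V(p',z)-V(p',\Theta_pz)\big),$$
and set $G=0$ at the other labels. The three marginals are equal, so
$$\Psi=V(\omega_0)-V(\omega_1)+G(\omega_0)-G(\omega_2)$$
has mean zero. It depends only on labels and signs, and $\Psi\ge-3/2$.

We claim that $\Psi\ge0$ on every triple of zero cost. For a forward move from a coin, $V(\omega_1)-V(\omega_0)=2G(\omega_0)$ and $G(\omega_2)=-G(\omega_0)$ by (8), so $\Psi=0$. For every other legal move, $\omega_2=\omega_0$ and $V(\omega_0)\ge V(\omega_1)$ by the definition of $V$. This proves the claim. If moreover $\omega_0$ has label $s$, then $\Psi=1-V_0\ge1/2$.

Let $r=1/(8nK)$, and write $z_j$ for the vector part of $\omega_j$. Call the triple *good* if $\mathbf c<r^2/8$ and all coordinates of $z_0$ are at least $r$ in absolute value. In that case the labels $(p,q)$ of $(\omega_0,\omega_1)$ form an arc, $g_{pq}(z_0)=0$, and $\omega_2$ has label $p$. Also $\|z_0-z_1\|<r/2$ and $\|\Theta_{pq}z_1-z_2\|<r/2$. A good triple thus has the labels and signs of a triple of zero cost. It follows that
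$$\Psi\ge\tfrac12\mathbf 1_{\{\omega_0\text{ has label }s\}}-2\cdot\mathbf 1_{\{\text{not good}\}} .$$
Taking expectations gives
$$\frac1{4K}\le\mathbb P(\text{not good})\le nr+\frac{8\mathcal E_3}{r^2}=\frac1{8K}+\frac{8\mathcal E_3}{r^2},$$
which is the announced bound. ∎

*Proof of Theorem 3.* Deciding quantified Boolean formulas is PSPACE-complete. Combine Lemma 4, Proposition 3 and Proposition 1(ii). We obtain three mixtures in dimension $d=3K(n+1)$, with equal weights and with integer means and covariances bounded by a polynomial in $d$. Their value $mmW_2^2$ equals the explicit number $\kappa'$ if the formula is true. It exceeds $\kappa'$ by at least a constant times $d^{-3}$ if the formula is false.

Adding $\varepsilon^2I_d$ to all covariances changes $mmW_2$ by at most $\varepsilon\sqrt d$, by (2) and the triangle inequality. An inverse polynomial $\varepsilon$ therefore preserves the gap. After dividing all variables by a polynomially bounded integer, the means lie in the unit ball and the eigenvalues in $[d^{-C},1]$. An approximation of $mmW_2^2$ within $d^{-C}$ then decides the formula, for an absolute constant $C$.

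By (3), it is enough to approximate the second moment of $\nu^*$. By convexity, $\int\|x\|^4d\nu^*=O(d^2)$. The function $\min(\|x\|^2,R^2)$ is bounded and $2R$-Lipschitz, and its integral differs from the second moment by $O(d^2/R^2)$. Take $R$ polynomially large. Polynomially many samples from a law within distance $d^{-C'}$ of $\nu^*$ then decide the formula, for a constant $C'\ge C$.

Finally, append independent standard Gaussian coordinates to the three mixtures until the dimension reaches $d^{\lceil C'/\theta\rceil}$. This leaves $mmW_2^2$ unchanged, and replaces $\nu^*$ by its product with a standard Gaussian. In the new dimension, all the bounds hold with exponent $\theta$. ∎

## 6. Discussion and conclusion

Restricting couplings to Gaussian mixtures changes the computational nature of the transport problem. The restricted distance is semialgebraic and is given by a linear program. The unrestricted one is not o-minimal, its exact comparisons are undecidable, and computing its digits is PSPACE-complete. This gives a rigorous reason for working with a substitute such as $MW_2$.

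These are worst-case results, and they leave two questions open. First, the constants $d$ and $K$ of Section 4 are large, and we have not tried to reduce them. Second, Theorem 2 uses nearly degenerate covariances and concerns the digits of the distance or the optimal plan itself. It does not rule out finding a plan of nearly optimal cost quickly. We have not determined whether $W_2$ between two polynomially conditioned mixtures can be approximated to inverse polynomial accuracy in polynomial time. For three mixtures, Theorem 3 shows that this is impossible unless $\mathrm{BPP}=\mathrm{PSPACE}$.

## Appendix: proofs

### Membership in PSPACE

*Proof of Theorem 2(i).* Let $\ell$ be the input length and $k$ an integer. Write each component as the law of $m+Az$ with $z\sim\mathcal N(0,I_d)$, and make three approximations:

- round the weights to multiples of $2^{-k}$ summing to one;
- replace the law of each coordinate of $z$ by the uniform measure on its quantiles of orders $(j-\frac12)2^{-k}$, $1\le j\le2^k$;
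- round the coordinates of the resulting points to multiples of $2^{-k}$.

The first step moves a mass at most $K2^{-k}$, and the second has squared error $O(k2^{-k})$ per coordinate of $z$. Each mixture is thus replaced by a uniform measure on $L=2^{k(d+1)}$ points, counted with repetitions, with $W_2$ error at most $2^{\mathrm{poly}(\ell)-k/3}$. A polynomial $k$ suffices to separate $b_0$ from $b_1$. Each point is computable from its index in polynomial space.

After scaling, and for $k$ large enough, we have an $L\times L$ assignment problem with integer costs bounded by a polynomial in $L$. Minimum weight bipartite perfect matching with such weights is computed by uniform circuits of quasipolynomial size and polylogarithmic depth [9]. It is therefore computable in space polylogarithmic in $L$ [3]. Recomputing each cost when it is needed gives an algorithm using space polynomial in $\ell$. ∎

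### Construction of the verifier

*Proof of Lemma 4.* We may assume that the formula is in prenex conjunctive normal form, with $m$ variables, each occurring at most five times. To achieve this, replace the occurrences of each variable by new innermost existential variables, tied to it by a chain of equivalences.

Let $T=m(m+1)$, and let $\mathbb F$ be a field of size $2^k$ with $10T\le2^k<20T$. Represent the literals by $x_i$ or $1-x_i$, and set
$$f_T=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }y}(1-y)\Big).$$
Write $f^0,f^1$ for the restrictions of a polynomial $f$ to $x_i=0$ and $x_i=1$, and consider the operators
$$\forall_if=f^0f^1,\qquad\exists_if=f^0+f^1-f^0f^1,\qquad L_if=(1-x_i)f^0+x_if^1 .$$
Eliminate the quantifiers from the inside, applying $L_1,\dots,L_m$ before each elimination. This gives polynomials $f_T,\dots,f_0$ of degree at most five in each variable, and $f_0$ is the truth value of the formula.

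The verifier maintains a claimed value $v$, initially $1$, and a point $x$, initially $0$. Round $t=1,\dots,T$ concerns the operator taking $f_t$ to $f_{t-1}$, which acts on some variable $x_i$.

1. Through choice labels, the prover selects a univariate polynomial $g$ of degree at most five.
2. The verifier rejects unless the formula of the operator, evaluated with $g(0)$, $g(1)$ and the current $x_i$, gives $v$.
3. Through $k$ coin labels, it reveals an element $y\in\mathbb F$. It then sets $x_i=y$ and $v=g(y)$.

At the end it accepts if $f_T(x)=v$.

If the formula is true, the prover always wins by taking $g$ to be the restriction of $f_t$ to the variable $x_i$. If $v\ne f_{t-1}(x)$, any $g$ passing step 2 differs from this restriction. The new claim is then false except with probability at most $5/|\mathbb F|$. A false formula is therefore accepted with probability at most $5T/|\mathbb F|\le1/2$.

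It remains to count the labels. The point $x$ need not be stored. Each of its coordinates is zero or a block of revealed signs, whose position depends only on the round and which can be read again by tests. The value $f_T(x)$ is computed literal by literal with two accumulators. A label thus consists of a position in the procedure and a bounded number of field elements. There are polynomially many labels, and their successors can be listed in polynomial time. ∎
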